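# Selective Policy Iteration and the Memory Required for Decentralized Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams of agents that act on private observations are commonly modeled as decentralized partially observable Markov decision processes (DEC-POMDPs). Policy iteration is known to reach an $\epsilon$-optimal controller for any discounted DEC-POMDP, but that controller can be exponentially large in a power of $1/\epsilon$. We give an algorithm with the same optimality guarantee whose controllers have the smallest possible worst-case order of growth. It returns deterministic, uncorrelated controllers with $O(\epsilon^{-\kappa}/\log(1/\epsilon))$ nodes in time $\exp(O(\epsilon^{-\kappa}))$. The exponent $\kappa$ is governed by a Rényi entropy of the observations and need not be known in advance. It is at most the exponent for complete policy trees, and can be far smaller. We prove that the size bound is tight up to a constant factor. For every rational discount factor and observation distribution, a single two-agent problem requires this much memory at every accuracy, even with stochastic and correlated controllers. Under the exponential time hypothesis, the exponent in the running time is optimal as well.

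## 1. Introduction

A DEC-POMDP describes several agents who share a reward but not their observations. When the process runs forever, each agent's policy is usually stored as a finite-state controller. It is then natural to ask how many nodes are needed to come within $\epsilon$ of the optimal value, and how long it takes to find them.

Bernstein, Amato, Hansen, and Zilberstein (2009) proved that their policy iteration algorithm returns, after finitely many iterations, a correlated joint controller that is $\epsilon$-optimal for all initial states. The algorithm relies on exhaustive backups and stops according to an iteration count, and its authors listed both features as open issues. With $|\Omega|$ observations per agent and discount factor $\beta$, it can produce $\exp(\Theta(\epsilon^{-\kappa^0}))$ nodes, where

$$\kappa^0=\frac{\log|\Omega|}{\log(1/\beta)}.$$

Later algorithms plan forward from the initial state. The closest to our work are the error-bounded policy iteration of Dibangoye, Mouaddib, and Chaib-draa (2011) and the error-bounded occupancy-state search of Dibangoye, Buffet, and Charpillet (2014). These scale much better in practice. To our knowledge, however, the best general worst-case guarantee is still the one obtained by truncating the horizon and searching over complete policy trees. This gives $O(\epsilon^{-\kappa^0})$ nodes in time $\exp(O(\epsilon^{-\kappa^0}))$. Methods that fix the memory in advance (Amato, Bernstein, & Zilberstein, 2007; Sinha, Geist, & Mahajan, 2026) do not guarantee $\epsilon$-optimality. Kutay, Eryilmaz, and Shroff (2026) bound the loss due to limited memory from below for a single agent, but we know of no tight rate for DEC-POMDPs.

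In this paper, we strengthen the convergence theorem to a bound of optimal order. Our algorithm, *selective policy iteration*, expands a local history only when its discounted probability is large enough, merges identical subtrees, and stops when a computed error bound falls below $\epsilon$. It needs $O(\epsilon^{-\kappa}/\log(1/\epsilon))$ nodes and $\exp(O(\epsilon^{-\kappa}))$ time, where $\kappa\le\kappa^0$ is obtained by replacing $\log|\Omega|$ with a Rényi entropy (Theorem 1).

The harder result is that this size bound cannot be improved, even in its logarithmic factor, on one fixed finite problem (Theorem 2). The difficulty is that an environment with a constant number of states must force the agents to remember more and more of their histories as $\epsilon$ decreases. We show that it can do so by checking the agents against each other. We also show that the exponent in the running time is optimal under a standard complexity assumption (Theorem 3).

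Several ingredients come from earlier work. Expanding by discounted probability under optimistic values is the method of Buşoniu and Munos (2012) for MDPs, who also showed that nonuniform transitions make planning easier. Optimistic search over joint policies appears in MAA* (Szer, Charpillet, & Zilberstein, 2005). Sharing repeated subtrees is a classical compression technique (see Flajolet, Sipala, & Steyaert, 1990). Our lower bound uses the prefix codes of Tunstall (1967) and the concatenated codes of Forney (1966). The idea that a finite-state verifier can check a computation by comparing two provers is due to Feige and Shamir (1992), and related comparisons underlie the NEXP-hardness proof of Bernstein, Givan, Immerman, and Zilberstein (2002). We add a version that loses only a constant factor under discounting and leaves each agent's observation distribution unchanged.

Section 2 sets out the model and defines the exponent. Section 3 reviews exhaustive policy iteration and shows that no choice of its transformations can keep the controllers small. Section 4 presents the new algorithm, section 5 proves the lower bounds, and section 6 concludes.

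## 2. Formal Model and Observation Exponents

We first fix notation for problems and controllers. We then define the parameter that appears in our bounds.

### 2.1 Decentralized POMDPs

A DEC-POMDP has $n$ agents, a finite state set $S$ with a distinguished state $s_0$, and finite action and observation sets $A_i$ and $\Omega_i$ for each agent $i$. At steps $t=0,1,\dots$, a joint action $\vec a$ in state $s$ earns $R(s,\vec a)$. The next state is drawn from $P(s'|s,\vec a)$ and the joint observation from $P(\vec o\,|\vec a,s')$. Agent $i$ sees only $o_i$. The objective is the expected sum of rewards, discounted by $\beta\in(0,1)$.

We write $R_{\max}$ for the largest reward and $\rho$ for the difference between the largest and smallest rewards. To avoid trivial cases, we assume $\rho>0$ and $|\Omega_i|\ge2$.

### 2.2 Solution Representations

A *deterministic joint policy* $f$ consists of maps $f_i:\Omega_i^*\to A_i$. Its value from $s$ is $V^f(s)$, and $V^*(s)=\sup_fV^f(s)$.

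A *correlated joint controller* has a finite node set $Q_i$ for each agent and a *correlation device*. The device is a Markov chain on a finite set $Q_c$ that evolves independently of the process and is visible to all agents. Agent $i$ selects actions according to $P(a_i|q_i,q_c)$ and changes nodes according to $P(q_i'|q_i,q_c,a_i,o_i)$. The controller is *$\epsilon$-optimal at $s$* if some starting joint node gives value at least $V^*(s)-\epsilon$.

Fixing all the random numbers used by a controller turns it into a deterministic joint policy. Its value is the average of the values of these policies, and so is at most $V^*(s)$.

### 2.3 Observation Exponents

Fix an initial state and a deterministic joint policy, and let $h_i^t$ be agent $i$'s first $t$ observations. The *weight* of a history $h$ of length $t$ is

$$W_i(h)=\beta^tP(h_i^t=h).$$

A set of words is *prefix-free* if none of its members is a proper prefix of another.

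**Definition 1** *Let $\kappa>0$ and $p=\kappa/(1+\kappa)$. Agent $i$ has exponent $\kappa$ if there is a constant $K$ such that*

$$\sum_{v\in B}W_i(hv)^p\le K\,W_i(h)^p \tag{1}$$

*for all initial states, deterministic joint policies, histories $h$, and finite prefix-free sets $B\subseteq\Omega_i^*$.*

Every agent has an exponent, as the next proposition shows. Recall that the Rényi entropy of order $p$ is $H_p(\pi)=\frac1{1-p}\log\sum_o\pi(o)^p$.

**Proposition 1** *Suppose that, for all initial states and deterministic joint policies, every conditional distribution $\pi$ of agent $i$'s next observation given its history satisfies $H_p(\pi)\le\kappa\log(1/\beta)$. Then agent $i$ has exponent $\kappa$, with $K=1$. The hypothesis always holds for $\kappa=\log|\Omega_i|/\log(1/\beta)$.*

**Proof:** Since $\kappa=p/(1-p)$, the hypothesis says that $\sum_o(\beta\pi(o))^p\le1$. Hence $\sum_oW_i(ho)^p\le W_i(h)^p$. Inequality (1) follows by induction on the maximum length of a word in $B$, splitting $B$ according to the first symbol. The last claim holds because $H_p(\pi)\le\log|\Omega_i|$. □

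Each such $\pi$ is a mixture of the distributions $P(o_i|s,\vec a)$, so it suffices to check the hypothesis on their convex hull. For example, let $\beta=0.9$, and suppose an agent has a binary sensor that fires with probability at most $0.01$ under every state and joint action. Then $\kappa^0\approx6.58$, while the agent has exponent $1.4$.

One family of problems will serve as a benchmark. Let $\mu$ be a distribution with full support on $\Omega$. A two-agent problem with $\Omega_1=\Omega_2=\Omega$ is *$\mu$-driven* if observations are unaffected by actions and, from every state, each agent sees a fixed word followed by independent draws from $\mu$. From $s_0$, the fixed word must be empty. The two agents' sequences may be correlated with each other.

There is a unique $p\in(0,1)$ with

$$\sum_{o\in\Omega}(\beta\mu(o))^p=1, \tag{2}$$

because the sum decreases from $|\Omega|$ to $\beta$ as $p$ goes from 0 to 1. We set $\kappa(\mu,\beta)=p/(1-p)$. By Proposition 1, both agents in a $\mu$-driven problem have this exponent, with $K=1$. It equals $\kappa^0$ for uniform $\mu$ and is strictly smaller otherwise.

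## 3. Dynamic Programming with Exhaustive Backups

In this section, we recall the algorithm of Bernstein et al. (2009), without a correlation device, and explain why it must be changed.

Each iteration begins with an *exhaustive backup*, which adds a node for every choice of an action and of an existing successor for each observation. It then applies *value-preserving transformations*. A transformation from $C$ to $D$ is value-preserving, written $C\le D$, if each local node of $C$ can be mapped to a distribution over the same agent's nodes in $D$ so that no joint node loses value in any state.

Bernstein et al. show that this relation is transitive and is preserved by exhaustive backups (their Lemma 1). Their algorithm stops at the first iteration $t$ with $\beta^{t+1}\max|R|/(1-\beta)\le\epsilon$. Preserving the value of every joint node turns out to be expensive.

**Proposition 2** *For every $\mu$ and $\beta$, there is a two-state $\mu$-driven problem on which this algorithm, started from deterministic one-node controllers, returns at least $2^{\epsilon^{-\kappa^0}/|\Omega|^2}$ nodes per agent, whatever value-preserving transformations it uses.*

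**Proof:** The states $+$ and $-$ are absorbing. Both agents see the same draw from $\mu$ at each step and have actions 0 and 1. If their actions agree, the reward is $1$ in state $+$ and $-1$ in state $-$. Otherwise it is 0. Assume first that both initial nodes play 0.

Let $C$ be the result of $t$ exhaustive backups and $D$ the result of $t$ iterations, so that $C\le D$. Each agent has a node in $C$ for every local policy $f$ that plays 0 from step $t$ on. There are at least $2^{|\Omega|^{t-1}}$ such policies.

The pair $(f,f)$ has the largest possible value in state $+$. Hence every node in agent 1's image of $f$ always agrees with every node in agent 2's image of $f$. The agents randomize independently, so all these nodes implement a single deterministic policy $b_f$. If $b_f=b_g$, then the image of $(f,g)$ has value $-1/(1-\beta)$ in state $-$. Value preservation then forces $f=g$. Thus each agent has at least $2^{|\Omega|^{t-1}}$ nodes in $D$.

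At termination $\beta^{t+1}\le\epsilon$, so $|\Omega|^{t+1}\ge\epsilon^{-\kappa^0}$. For other initial actions, relabel the actions in the problem. □

The algorithm in the next section preserves value only at the nodes from which execution starts.

## 4. Selective Policy Iteration

We describe the operation that adds nodes, then the operation that removes them, and finally the complete algorithm. Each agent has a *default node*, which repeats an arbitrary fixed action forever, and a threshold $\theta_i\in(0,1]$.

### 4.1 Selective Backups

Fix an initial state $s$. The *truncation* of a deterministic joint policy $f$ consists of one tree $\mathcal T_i\subseteq\Omega_i^*$ per agent, with each history labeled by its action under $f_i$.

The trees are built together, one level at a time. Let $\sigma$ be the first step at which some agent's history is outside its tree. The event $\sigma\ge t$ involves only the levels before $t$. Once those have been built, a history $h$ of length $t$ is placed in $\mathcal T_i$ exactly when

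$$\widetilde W_i(h):=\beta^tP(\sigma\ge t,\ h_i^t=h)\ \ge\ \theta_i.$$

Each tree contains the empty history. It is closed under prefixes, since $\widetilde W_i(ho)>0$ requires $h\in\mathcal T_i$. It is finite, since $\widetilde W_i(h)\le\beta^{|h|}$.

The *exit weight* of agent $i$ and the *optimistic value* of the truncation are

$$x_i=\sum_{h\notin\mathcal T_i}\widetilde W_i(h),\qquad \widehat V=E\left[\sum_{t<\sigma}\beta^tR(s_t,\vec a_t)+\beta^\sigma\frac{R_{\max}}{1-\beta}\right].$$

Both depend only on the labeled trees. The histories on level $t$ are determined by the labels on earlier levels. We can therefore enumerate all truncations by depth-first search, alternately computing a level and choosing its labels.

A *selective backup at $s$* finds a truncation with the largest optimistic value. We denote this value by $\overline V(s)$ and the corresponding exit weights by $x_i(s)$. The backup adds the trees to the local controllers and directs every missing branch to the default node.

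**Lemma 1** *We have $V^*(s)\le\overline V(s)$. The value from $s$ of the roots of the added trees is at least*

$$\overline V(s)-\frac{\rho}{1-\beta}\sum_ix_i(s).$$

**Proof:** The value of a deterministic joint policy is at most the optimistic value of its truncation, which proves the first claim. The new controller follows the selected truncation before step $\sigma$, and then earns at least $R_{\max}-\rho$ per step. Its value is thus at least $\overline V(s)-\rho E[\beta^\sigma]/(1-\beta)$. A union bound over the agents that may leave their trees at step $\sigma$ gives $E[\beta^\sigma]\le\sum_ix_i(s)$. □

### 4.2 Controller Reductions

Two nodes with identical labeled subtrees behave identically, so they can be merged without changing any value. The following lemma bounds the size of a tree before and after merging.

**Lemma 2** *Suppose agent $i$ has exponent $\kappa$ with constant $K$. Let $p=\kappa/(1+\kappa)$ and $C=K/(1-\beta^p)$. For every truncation, whatever the other agents' thresholds,*

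$$|\mathcal T_i|\le C\theta_i^{-p},\qquad x_i\le C|\Omega_i|\,\theta_i^{1-p},$$

*and $\mathcal T_i$ has $O\big(\theta_i^{-p}/\log(2/\theta_i)\big)$ distinct labeled subtrees.*

**Proof:** We first show that for every history $h$ and every $\theta>0$,

$$\big|\{v:W_i(hv)\ge\theta\}\big|\le C\,(W_i(h)/\theta)^p. \tag{3}$$

For $j\ge0$, consider the words $v$ with $\theta\beta^{-j}\le W_i(hv)<\theta\beta^{-j-1}$. Appending a symbol multiplies weight by at most $\beta$, so these words form a finite prefix-free set. By (1), there are at most $K(W_i(h)/\theta)^p\beta^{jp}$ of them. Summing over $j$ gives (3).

Since $\widetilde W_i\le W_i$, applying (3) to the empty history bounds $|\mathcal T_i|$. At most $|\Omega_i||\mathcal T_i|$ histories contribute to $x_i$, and each contributes less than $\theta_i$. This proves the second bound.

For the last bound, let $b=|A_i|2^{|\Omega_i|}$ and $L=\frac p2\log_b(2/\theta_i)$. If the subtree at $h$ has more than $L$ nodes, then (3) gives $W_i(h)>\theta_i(L/C)^{1/p}$. A second application of (3) shows that there are at most $C^2\theta_i^{-p}/L$ such histories.

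A labeled tree is determined by listing, in preorder, each node's action and the observations on which it has children. Hence there are at most $2b^L=2(2/\theta_i)^{p/2}$ labeled trees with at most $L$ nodes. Adding the two counts completes the proof. □

### 4.3 Algorithmic Framework

The algorithm is given in Table 1. It stores a starting joint node for each state, and lowers the threshold of any agent whose exit weight is too large. Neither the exponents nor the constants in Definition 1 are inputs.

---

Input: A DEC-POMDP and a tolerance $\epsilon$.

Initially, every $\theta_i$ is 1 and every start node is a default node. Let $\eta=\epsilon(1-\beta)/(n\rho)$.

1. Perform a selective backup at each state $s$, obtaining $\overline V(s)$ and $x_i(s)$.

2. For each $s$, make the new roots the start nodes for $s$ if this increases the value from $s$. Let $V(s)$ be the resulting value.

3. Delete tree nodes that are unreachable from all start nodes, and merge identical subtrees.

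4. Stop if $\max_s[\overline V(s)-V(s)]\le\epsilon$. Otherwise, halve $\theta_i$ for each agent with $\max_sx_i(s)>\eta$, and return to step 1.

Output: The controller and its start nodes.

---

Table 1: Selective Policy Iteration for DEC-POMDPs.

In the following theorem, implicit constants and polynomials may depend on $n$, $\beta$, $\rho$, the sizes of the action and observation sets, and the exponents and constants of Definition 1. They do not otherwise depend on the problem.

**Theorem 1** *Suppose each agent $i$ has exponent $\kappa_i$, and let $\kappa=\max_i\kappa_i$. For any $\epsilon\in(0,1/2]$, selective policy iteration stops after $O(\log(1/\epsilon))$ iterations. It returns a deterministic joint controller, without a correlation device, that is $\epsilon$-optimal for all initial states. Moreover:*

*(a) On every iteration $V(s)\le V^*(s)\le\overline V(s)$, and $V(s)$ never decreases.*

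*(b) The returned controller satisfies*

$$|Q_i|=O\!\left(\frac{|S|\,\epsilon^{-\kappa_i}}{\log(1/\epsilon)}\right).$$

*(c) On rational input of length $\Lambda$, the algorithm uses $\mathrm{poly}(\Lambda)\exp(O(\epsilon^{-\kappa}))$ time and $\mathrm{poly}(\Lambda,1/\epsilon)$ space.*

**Proof:** Part (a) follows from Lemma 1 and step 2, since step 3 does not change the values of the start nodes. The stopping test therefore certifies $\epsilon$-optimality.

If all exit weights are at most $\eta$, then Lemma 1 shows that the test succeeds. Thus every iteration but the last halves some threshold. Let $p_i$ and $C_i$ be as in Lemma 2. That lemma shows that $\theta_i$ is halved only when $C_i|\Omega_i|\theta_i^{1-p_i}>\eta$. Throughout the run, therefore,

$$\theta_i\ \ge\ \theta_i^*:=\min\left\{1,\ \frac12\left(\frac{\eta}{C_i|\Omega_i|}\right)^{1/(1-p_i)}\right\}.$$

We have $(\theta_i^*)^{-p_i}=\Theta(\epsilon^{-\kappa_i})$ and $\log(2/\theta_i^*)=\Theta(\log(1/\epsilon))$. This proves the bound on the number of iterations.

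After step 3, agent $i$'s controller consists of its default node and the distinct subtrees of at most $|S|$ trees. Each tree was built with a threshold in $[\theta_i^*,1]$. On this interval, $\theta^{-p_i}/\log(2/\theta)$ is at most a constant times its value at $\theta_i^*$. Part (b) now follows from Lemma 2.

For part (c), every truncation has at most $M=\sum_iC_i(\theta_i^*)^{-p_i}=O(\epsilon^{-\kappa})$ nodes. The depth-first search makes at most $M$ action choices along any branch, so it has $\exp(O(M))$ branches. On each level it maintains the probabilities $P(\sigma\ge t,\ s_t=s',\ \vec h^t=\vec h)$, of which at most $|S|\prod_i(1+|\Omega_i|M)$ are nonzero. These are rational numbers of polynomial length. They determine the next level, the exit weights, and the optimistic value. Evaluating the controller is a linear system of polynomial size, and step 3 also takes polynomial time. □

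By Proposition 1, the theorem applies to every discounted DEC-POMDP.

## 5. Lower Bounds

We now show that parts (b) and (c) of Theorem 1 are tight on $\mu$-driven problems. Throughout this section, $p$ is given by (2) and $\kappa=\kappa(\mu,\beta)$. For a word $h=o_1\cdots o_t$, we write $\mu(h)=\prod_l\mu(o_l)$ and $w(h)=\beta^t\mu(h)$. Note that $w(uv)=w(u)w(v)$.

### 5.1 Enforcing a Policy

We use alternating Turing machines (Chandra, Kozen, & Stockmeyer, 1981) with one work tape and an input that is read once, from left to right. Call such a machine *frugal* if it satisfies two conditions:

- Its computation tree is finite on every input.
- There is a function $g(c)=o(c)$ such that every configuration reachable after reading exactly $c$ symbols has length at most $g(c)$.

The next lemma says that a finite environment can make the agents compute any function that a frugal machine computes. Each mistake costs a constant fraction of its weight. The proof is in Appendix A.

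**Lemma 3** *Let $F:\Omega^*\to\{0,1\}$ be computed by a frugal machine. There is a $\mu$-driven problem with action sets $\{0,1\}^4$ and rewards in $\{-1,0\}$ that has the following property. For every $\beta\in(0,1)$, we have $V^*(s_0)=0$, and there is a constant $C_F$ such that, for every deterministic joint policy $f$ and each agent $i$,*

$$\sum_{h\in\Omega^*}w(h)\,\mathbf 1\big[\text{the first bit of }f_i(h)\text{ is not }F(h)\big]\ \le\ -C_F\,V^f(s_0).$$

### 5.2 A Policy That Cannot Be Compressed

We choose $F$ so that a short suffix of the history selects one bit from an error-correcting encoding of everything before it. Different prefixes then call for substantially different behavior within a few steps.

Let $w_{\min}$ and $w_{\max}$ be the smallest and largest weights of a single symbol. Set $\gamma=w_{\min}^2$, and let $c_1$ be the least integer with $w_{\max}^{c_1}\le\gamma$. For $j\ge1$, let $U_j$ be the set of words of weight at most $\gamma^j$ whose proper prefixes all have larger weight. Every $u\in U_j$ satisfies

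$$w_{\min}\gamma^j<w(u)\le\gamma^j,\qquad 2j\le|u|\le c_1j.$$

Every infinite sequence has exactly one prefix in $U_j$. By (2), the numbers $w(o)^p$ form a probability distribution, so $\sum_{u\in U_j}w(u)^p=1$. It follows that

$$|U_j|\ge\gamma^{-jp}. \tag{4}$$

We use the following standard codes. A construction is included in Appendix B.

**Lemma 4** *For each $m\ge1$, there is a binary linear code of dimension $m$, length $32m$, and minimum distance at least $m/2$. Any entry of its generator matrix can be computed from $m$ and the entry's indices in space $O(\log^2(m+1))$.*

Let $m_j=c_1|\Omega|j$. Represent $u\in U_j$ by the binary vector, indexed by $\{1,\dots,c_1j\}\times\Omega$, that has a one at $(l,o)$ exactly when $l\le|u|$ and the $l$th symbol of $u$ is $o$. This representation is injective. Let $E_j(u)\in\{0,1\}^{32m_j}$ be its encoding under Lemma 4.

Let $k(j)$ be the least $k\ge1$ with $|U_k|\ge32m_j$. This is nondecreasing in $j$. By (4) and minimality,

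$$\gamma^{k(j)}\ge\gamma\,(32m_j)^{-1/p}, \tag{5}$$

so $k(j)=O(\log(j+1))$. Let $v_{j,1},\dots,v_{j,32m_j}$ be the first $32m_j$ words of $U_{k(j)}$ in lexicographic order. Define

$$F(uv_{j,r})=\text{the }r\text{th bit of }E_j(u)\qquad(j\ge1,\ u\in U_j,\ 1\le r\le32m_j),$$

and let $F$ be zero on all other words.

To see that this definition is unambiguous, observe that

$$\gamma^{j+k(j)+1}<w(uv_{j,r})\le\gamma^{j+k(j)}. \tag{6}$$

Since $j+k(j)$ is strictly increasing, the word determines $j$. Since $U_j$ is prefix-free, it then determines $u$ and $r$.

**Lemma 5** *If $\mu$ and $\beta$ are rational, then $F$ is computed by a frugal machine.*

This lemma is also proved in Appendix B.

### 5.3 Controller Size

We can now prove the lower bound on memory. The problem is chosen once and does not depend on $\epsilon$.

**Theorem 2** *Let $\mu$ and $\beta$ be rational. There are a finite two-agent $\mu$-driven DEC-POMDP and a constant $c>0$ such that, for every $\epsilon\in(0,1/2]$, every correlated joint controller that is $\epsilon$-optimal at $s_0$ satisfies*

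$$|Q_i||Q_c|\ge\frac{c\,\epsilon^{-\kappa}}{\log(1/\epsilon)}\qquad\text{and}\qquad|Q_i|\ge\frac{c\,\epsilon^{-\kappa}}{\log^2(1/\epsilon)}$$

*for both agents $i$. If $\mu$ is uniform, then one problem serves for every real $\beta\in(0,1)$, with $c$ depending on $\beta$, and $|Q_i|\ge c\,\epsilon^{-\kappa}/\log(1/\epsilon)$ regardless of the correlation device.*

**Proof:** Take the problem that Lemma 3 provides for the function $F$ of section 5.2. Fix an $\epsilon$-optimal controller and an agent $i$. Let $e(h)$ be the probability that this agent's first action bit differs from $F(h)$ after it has been fed the observations $h$. Averaging Lemma 3 over the controller's random numbers gives

$$\sum_hw(h)e(h)\le C_F\,\epsilon. \tag{7}$$

Let $N=|Q_i||Q_c|$, and take any $j$ with $\gamma^{-jp}\ge2N$. For each pair $q=(q_i,q_c)$, define $\phi_q\in[0,1]^{32m_j}$ by letting $\phi_q(r)$ be the probability that the first action bit is 1 after starting in $q$ and reading $v_{j,r}$. The pair $(q_i,q_c)$ evolves as a Markov chain driven by the observations, so for $u\in U_j$,

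$$\sum_re(uv_{j,r})=\sum_qP(q\mid u)\,\|\phi_q-E_j(u)\|_1.$$

The codewords are at least $m_j/2$ apart. Each $\phi_q$ is therefore at distance less than $m_j/4$ from at most one of them. Hence the displayed sum is at least $m_j/4$ for all but at most $N$ words $u$. By (4), at least $\gamma^{-jp}/2$ words remain. Combining this with (5), (6), and (7) gives

$$C_F\,\epsilon\ \ge\ \frac{\gamma^{-jp}}2\cdot\frac{m_j}4\cdot\gamma^{j+2}(32m_j)^{-1/p}\ =\ c_2\,\big(j\gamma^{-jp}\big)^{-1/\kappa}, \tag{8}$$

where $c_2>0$ does not depend on $j$. Here we used $1/\kappa=(1-p)/p$.

Choose the least admissible $j\ge1$. Then $\gamma^{-jp}=O(N)$ and $j=O(\log2N)$, so (8) shows that $N\log2N$ is at least a constant times $\epsilon^{-\kappa}$. Either $N\ge\epsilon^{-\kappa}$ or $\log2N=O(\log(1/\epsilon))$. In both cases the first bound follows.

For the second bound, condition on the entire trajectory of the correlation device. The vector $\phi$ is then determined by $q_i$ and $|u|$. Words in $U_j$ have at most $c_1j$ different lengths, so there are at most $c_1j|Q_i|$ vectors. Applying the same count for each trajectory and averaging gives (8) whenever $\gamma^{-jp}\ge2c_1j|Q_i|$. The least such $j$ has $j=O(\log2|Q_i|)$ and $\gamma^{-jp}=O(j|Q_i|)$. Thus $|Q_i|\log^2(2|Q_i|)$ is at least a constant times $\epsilon^{-\kappa}$, and the second bound follows as before.

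Finally, let $\mu$ be uniform. Then $U_j=\Omega^{2j}$ and $c_1=2$ for every $\beta$. Hence $F$ does not depend on $\beta$, and Lemma 5 may be applied with $\beta=1/2$. No other step used rationality. All words in $U_j$ now have the same length, so conditioning on the device leaves only $|Q_i|$ vectors. The first argument then applies with $N=|Q_i|$. □

Theorems 1 and 2 together show that the smallest $\epsilon$-optimal uncorrelated controllers for this problem have

$$\Theta\!\left(\epsilon^{-\kappa}/\log(1/\epsilon)\right)$$

nodes per agent, and that selective policy iteration attains this order.

They also separate the decentralized case from the centralized one. In a POMDP, the usual grid over belief states (see Lovejoy, 1991) gives controllers with $O(\epsilon^{-(|S|-1)})$ nodes, an exponent that does not depend on $\beta$. For the fixed problem with uniform $\mu$ in Theorem 2, the exponent tends to infinity as $\beta\to1$.

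### 5.4 Running Time

The *exponential time hypothesis* (ETH) implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001).

We also use the quasilinear PCP theorem of Dinur (2007), together with her preprocessing lemma. These give a polynomial-time reduction from formulas with $m$ clauses to regular constraint graphs of constant degree, with $N\le m\,\mathrm{polylog}(m)$ vertices and a fixed alphabet $\Sigma$. A satisfiable formula gives a satisfiable graph. For an unsatisfiable formula, every assignment violates a random edge at a random vertex with probability at least an absolute constant $\delta>0$.

**Theorem 3** *Let $\mu$ and $\beta$ be rational, and let $0<\kappa'<\kappa$. Under ETH, no algorithm finds a controller that is $\epsilon$-optimal at $s_0$, for all $\epsilon$ and all $\mu$-driven problems with action sets $\Sigma$, in time $\mathrm{poly}(\Lambda)\exp(O(\epsilon^{-\kappa'}))$.*

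**Proof:** Let $\nu(o)=w(o)^p$, and let $H>0$ be the Shannon entropy of $\nu$. For each $t$, choose symbol counts that sum to $t$ and are within 1 of $t\nu(o)$. The words with these counts have a common weight $\omega$, with $\omega^p=\Theta(e^{-tH})$. By Stirling's formula, there are at least $e^{tH}/\mathrm{poly}(t)$ of them.

Hence, for some $t=O(\log N)$, there are $N$ words of length $t$ with equal symbol counts and weight

$$\omega\ge N^{-1/p}/\mathrm{polylog}(N).$$

Such words can be found in polynomial time by searching over the counts. Use them to name the vertices of the constraint graph.

On its first transition, the environment draws a word $u$ of length $t$ with probability $\mu(u)$. If $u$ is not a vertex, it sets $u'=u$ and makes no test. Otherwise it chooses between two tests with equal probability:

- Set $u'=u$ and require equal actions.
- Follow a random edge from $u$ to $u'$ and require the actions to satisfy that edge's constraint.

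The agents observe $u$ and $u'$, respectively, followed by fresh draws from $\mu$. The only nonzero reward is $-1$ at step $t$ if the test fails. The graph is regular and its vertex names are equally likely, so $u'$ has the same distribution as $u$. The problem is thus $\mu$-driven, and it has $\mathrm{poly}(N)$ states.

If the formula is satisfiable, then $V^*(s_0)=0$. Otherwise, consider deterministic policies whose actions differ on a fraction $\zeta$ of the vertex names. The first test fails with probability $\zeta$, and the second with probability at least $\delta-\zeta$. Hence $V^*(s_0)\le-\delta N\omega/2$.

Set $\epsilon=\delta N\omega/4\ge N^{-1/\kappa}/\mathrm{polylog}(N)$. Evaluating an $\epsilon$-optimal controller distinguishes the two cases and takes time polynomial in its size. The supposed algorithm would therefore decide 3SAT in time $\exp(m^{\kappa'/\kappa}\mathrm{polylog}(m))=2^{o(m)}$. □

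## 6. Conclusion

We have shown that $\epsilon$-optimal controllers for a discounted DEC-POMDP can be computed with $O(\epsilon^{-\kappa}/\log(1/\epsilon))$ nodes per agent, without exhaustive backups or correlation. A single finite problem requires this order of memory, and the exponent in the running time is optimal under ETH. These are worst-case statements for a given observation exponent, and particular problems may be much easier. We have not evaluated the algorithm experimentally. Three questions remain open.

**Large Correlation Devices** For nonuniform observations, our lower bound loses a logarithmic factor when the nodes of the device are not counted. A device can serve as a clock, which lets an agent reuse nodes at different steps. We do not know the exact saving.

**Running Time on a Fixed Problem** Theorem 2 uses one problem for all accuracies, whereas the state space in Theorem 3 grows with the formula. It would be interesting to obtain a comparable time bound with a constant number of states.

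**Sharper Optimistic Values** Selective backups assign the largest reward to every step after an exit. Better upper bounds, such as those used in occupancy-state search, might let the exponent depend only on near-optimal policies.

## Appendix A. Proof of Lemma 3

We first show how a finite environment can penalize inconsistencies between the two local policies. We then express the machine's computation through such consistency conditions, and finally charge each wrong output to a penalty.

### A.1 Testing Rules

Let $A=\{0,1\}^4$. A *rule* has three components:

- A set $Z$ of pairs $(y,y')$ of words, not both empty, with a fixed difference $|y|-|y'|$. It must be recognized by a finite automaton that reads the two words in parallel, the shorter being padded on the right.
- A set $X$ of *tails*, which is either $\Omega^*$ or the set containing only the empty word.
- A set $\Phi\subseteq A\times A$ of permitted action pairs.

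An *instance* of the rule is a triple $(y,y',x)$ with $(y,y')\in Z$ and $x\in X$. A joint policy $f$ *violates* it if $(f_1(yx),f_2(y'x))\notin\Phi$. Instances of different rules are regarded as distinct.

**Lemma 6** *For every finite list of rules, there is a $\mu$-driven problem with rewards in $\{-1,0\}$ and the following properties. A deterministic joint policy that violates no instance has value 0 at $s_0$. For every $\beta\in(0,1)$, there is a $\lambda\in(0,1)$ such that every deterministic joint policy satisfies*

$$-V^f(s_0)\ \ge\sum_{\text{violated instances }(y,y',x)}\lambda^{|y|+|y'|}\,w(x). \tag{9}$$

**Proof:** The environment chooses one of the $J$ rules uniformly. Suppose its length difference is $d\ge0$; otherwise exchange the agents. By tossing one fair coin per step, the environment selects $\ell\ge0$ with probability $2^{-\ell-1}$.

On steps $1,\dots,\ell$, the agents receive independent draws from $\mu$, which are also fed to the automaton for $Z$. Let $y'$ be agent 2's word. At step $\ell$, the environment draws $d$ more symbols and puts them in a queue. Let $y$ be agent 1's word followed by these symbols. The environment finishes running the automaton and records whether $(y,y')\in Z$.

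On each later step, it draws a symbol from $\mu$, shows it to agent 2, and appends it to the queue. It then removes the first symbol of the queue and shows that to agent 1. Thus the agents see $y\xi$ and $y'\xi$, where $\xi$ is a common sequence of independent draws.

The environment also stores agent 2's previous $d$ actions. At step $\ell+d+k$, with $k\ge0$, let $x$ be the first $k$ symbols of $\xi$. Agent 1's current action is $f_1(yx)$, and agent 2's action at step $\ell+k$ is $f_2(y'x)$. The reward is $-1$ if $(y,y',x)$ is a violated instance. All other rewards are 0.

Only finitely many states are needed. A state records the rule, the phase, the automaton's state, the queue, the stored actions, the current joint observation, and the number of steps since $\ell$, capped at $d+1$. The random choices belonging to step 0 are folded into the first transition from $s_0$. This is harmless, because a penalty at step 0 would require both $y$ and $y'$ to be empty. We keep only the states reachable from $s_0$. From each of them, an agent sees the contents of its queue, if any, followed by independent draws from $\mu$. So the problem is $\mu$-driven.

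The quantity $-V^f(s_0)$ is exactly the sum, over violated instances, of

$$J^{-1}\,2^{-\min(|y|,|y'|)-1}\,\mu(y)\mu(y')\,\beta^{\max(|y|,|y'|)}\,w(x).$$

Since $|y|+|y'|\ge1$, inequality (9) holds with $\lambda=\beta\min_o\mu(o)/(4J)$. □

### A.2 Rules for a Computation

A configuration $z$ of the machine is the visited part of its one-sided work tape, with the control state inserted at the head. It does not include the input. Let $z_0$ be the initial configuration. We may assume that the control state gives each configuration one of the following types:

- *Accepting* or *rejecting*, with no successors.
- *Existential* or *universal*, with successors $z^{(0)}$ and $z^{(1)}$. These coincide for a deterministic move.
- *Reading*, with successor $z^o$ when it consumes the symbol $o$, and successor $z^{\dashv}$ when the input is exhausted.

A *position* is a pair $(z,x)$, where $x$ is the unread input. Its value $\mathrm{val}(z,x)$ is 1 for accepting configurations and 0 for rejecting ones. It is the OR of the successors' values for existential configurations, their AND for universal ones, and the successor's value for reading ones. These equations are monotone, so we can take their least solution. This defines $\mathrm{val}$ at every position, reachable or not, and $F(h)=\mathrm{val}(z_0,h)$.

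Encode the letters of configurations by distinct blocks of equal length over $\Omega$, and reserve another block as an end marker. Let $\langle z\rangle$ be the encoding of $z$ followed by the marker. A history has at most one factorization of the form $\langle z\rangle x$.

Write an action as $a=(a_{\rm out},a_{\rm val},a_0,a_1)$. We use the rules in Table 2, together with the mirror image of each, in which the agents are exchanged.

| Row | Configuration $z$ | Pair $(y,y')$ | Tails | Requirement on actions $(a,a')$ |
|:-:|:--|:--|:--|:--|
| 1 | $z_0$ | $(\text{empty},\langle z_0\rangle)$ | all | $a_{\rm out}=a'_{\rm val}$ |
| 2 | accepting (rejecting) | $(\langle z\rangle,\langle z\rangle)$ | all | $a_{\rm val}=1$ (respectively 0) |
| 3 | existential (universal), $b\in\{0,1\}$ | $(\langle z\rangle,\langle z^{(b)}\rangle)$ | all | $a_b=a'_{\rm val}$, and $a_{\rm val}=a_0\vee a_1$ (respectively $a_0\wedge a_1$) |
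| 4 | reading, $o\in\Omega$ | $(\langle z\rangle o,\langle z^o\rangle)$ | all | $a_{\rm val}=a'_{\rm val}$ |
| 5 | reading | $(\langle z\rangle,\langle z^{\dashv}\rangle)$ | empty | $a_{\rm val}=a'_{\rm val}$ |

Table 2: Rules that enforce a computation. Within each of rows 2–5, $z$ ranges over all configurations of the stated type.

A machine step changes a bounded neighborhood of the head and appends at most one blank. Each relation in the table is therefore recognized by a finite automaton and has a bounded length difference. Splitting by type, by $b$ or $o$, and by length difference gives a finite list of rules. We apply Lemma 6 to this list.

Consider the local policy that plays $a_{\rm out}=F(h)$ at every history $h$. At $h=\langle z\rangle x$, it also plays $a_{\rm val}=\mathrm{val}(z,x)$ and, if $z$ is existential or universal, $a_b=\mathrm{val}(z^{(b)},x)$. All other bits are zero. If both agents use this policy, no instance is violated. Hence $V^*(s_0)=0$.

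### A.3 Charging Errors to Penalties

Fix a deterministic joint policy $f$, and let $D=-V^f(s_0)$. Each instance from rows 2–5, or from their mirror images, is *attached* to the unique position $(z,x)$ for which $\langle z\rangle x$ is the history at which the unprimed action $a$ is taken. Call a position *faulty* if some instance attached to it is violated.

For an instance attached to $(z,x)$, both $|y|$ and $|y'|$ are $O(|z|)$. Its tail is $x$, or $x$ without its first symbol, and so has weight at least $w(x)$. By (9), there is an $\alpha\in(0,1)$, independent of $f$, such that

$$\sum_{\text{faulty }(z,x)}\alpha^{|z|}\,w(x)\le D. \tag{10}$$

Suppose agent $i$'s bit $a_{\rm out}$ is wrong at $h$. We claim that either an instance from row 1 with tail $h$ is violated, or the computation tree on input $h$ contains a faulty position.

If the first alternative fails, the other agent's bit $a_{\rm val}$ is wrong at $\langle z_0\rangle h$. The computation tree is finite. It therefore contains a position at which some agent's value bit is wrong, while both agents' value bits are right at all successors. Take the instances attached to that position in which this agent has the unprimed role. If all were satisfied, its value bit would be right, by the equations defining $\mathrm{val}$. The position is thus faulty, which proves the claim.

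By (9), the histories covered by the first alternative have total weight at most $\lambda^{-|\langle z_0\rangle|}D$.

For the second alternative, suppose that $(z,x)$ occurs in the computation tree on input $h$. Then $h=ux$, where $u$ is the input already consumed, and frugality gives $g(|u|)\ge|z|$. The words of length $c$ have total weight $\beta^c$. So the inputs whose trees contain $(z,x)$ have total weight at most

$$w(x)\sum_{c:\,g(c)\ge|z|}\beta^c\ \le\ \alpha^{|z|}\,w(x)\sum_{c\ge0}\beta^c\alpha^{-g(c)}.$$

The last series converges because $g(c)=o(c)$. Summing over faulty positions and using (10) proves Lemma 3, with

$$C_F=\lambda^{-|\langle z_0\rangle|}+\sum_{c\ge0}\beta^c\alpha^{-g(c)}.\qquad\square$$

## Appendix B. Proofs of Lemmas 4 and 5

**Proof of Lemma 4:** Let $b$ be the least positive integer with $b2^{b-1}\ge m$, and let $q=2^b$. Minimality gives $bq/2\le4m$.

As the outer code, evaluate polynomials of degree less than $q/2$ at all points of $\mathbb F_q$. This code has binary dimension $bq/2$, and every nonzero codeword has more than $q/2$ nonzero symbols.

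For the inner code, consider a uniformly random linear map from $\mathbb F_2^b$ to $\mathbb F_2^{4b}$. By Hoeffding's inequality, a fixed nonzero vector is mapped to a word with fewer than $b/2$ ones with probability at most $e^{-9b/8}<2^{-b}$. Hence some map has minimum distance at least $b/2$. Take the lexicographically first one.

The concatenated code has length $4bq\le32m$ and distance at least $bq/4\ge m/2$. Keep the first $m$ rows of its generator matrix and pad them with zeros to length $32m$.

An irreducible polynomial defining $\mathbb F_q$, and the inner map, can both be found by exhaustive search in space $O(b^2)$. Each generator entry is a bit of the inner encoding of one monomial, with a basis element as its coefficient, evaluated at one field element. This can be computed in the same space. □

**Proof of Lemma 5:** The *summary* of a word $h$ consists of the number of occurrences of each symbol and the last

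$$\min\big\{|h|,\ c_0+\lceil\sqrt{|h|}\,\rceil\big\}$$

symbols, for a constant $c_0$. The window grows by at most one symbol per step, so the summary can be maintained in one pass using space $O(1+\sqrt{|h|})$.

If $h=uv_{j,r}$ with $u\in U_j$, then $j\le|h|$ and $|v_{j,r}|\le c_1k(j)=O(\log(|h|+1))$. We choose $c_0$ large enough that the window always contains $v_{j,r}$ and the last symbol of $u$.

From the summary, a deterministic procedure can decide whether $h$ has this form and, if so, find $j$, $r$, and $|u|$. It tries every $j\le|h|$ and every split point in the window.

- To test whether $u\in U_j$, it compares $\gamma^j$ with the weights of $u$ and of $u$ without its last symbol. Their symbol counts are available from the summary. After clearing denominators, each comparison involves two products of $O(|h|)$ bounded integers. The bits of an iterated integer product are computable in logarithmic space (Hesse, Allender, & Barrington, 2002).
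- To compute $k(j)$ and identify the suffix among the words $v_{j,r}$, it enumerates words of length $O(\log(|h|+1))$.

Let $G(l,o,h)$ be the entry in row $(l,o)$ and column $r$ of the generator matrix for $E_j$ when $h=uv_{j,r}$ and $l\le|u|$. Let it be zero otherwise. By the procedure above and Lemma 4, it is computable from $l$, $o$, and the summary in space $O(1+\sqrt{|h|})$. For $h=o_1\cdots o_t$, linearity gives

$$F(h)=\sum_{l=1}^tG(l,o_l,h)\pmod2.$$

The main branch of the alternating machine keeps the summary and a bit $b$, initially 1. This bit is the claimed sum of the terms belonging to unread symbols. On reading $o_l$, the machine existentially guesses a bit $b'$ and then branches universally:

- One branch continues as the main branch, with $b$ replaced by $b\oplus b'$.
- The other stores $(l,o_l,b')$ and reads the rest of the input while updating the summary. It accepts exactly when $G(l,o_l,h)=b'$.

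At the end of the input, the main branch accepts exactly when $b=0$. Acceptance requires every guess to be correct and the guesses to sum to 1, so the machine computes $F$. Its computation tree is finite, and after reading $c$ symbols every branch has used space $O(1+\sqrt c)$. The machine is therefore frugal. □
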